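# From Endpoint Learners to Exact Match: Optimal Guarantees for Prediction and Query Allocation in Extractive QA

Claude

*Autonomous unpublished manuscript*

## Abstract

Extractive question answering (EQA) systems are trained one endpoint at a time, but they are scored by Exact Match, which needs both endpoints to be right. Suppose that each endpoint can be learned as well as the best model in its class. How close can an efficient method come to the best *pair* of models? We answer this exactly, for every finite loss and any number of output parts. For span prediction, the optimal factor on the Exact Match error is $3/2$. For allocating $m$ parts among $K$ agents, it is $K(1-(1-1/K)^m)$, and it drops to $1$ when the agents' errors are nested. One boosting procedure attains all of these bounds. Improving on them takes exponentially many calls to exact training oracles. Under the Learning with Errors assumption, they are also optimal among all polynomial-time algorithms, on explicit classes whose endpoints are efficiently learnable. If any $k$ parts of a long output can be trained jointly, the optimal factor for prediction is $1+\Theta(1/k^2)$, while the factor for allocation remains $\Omega(K/\log k)$.

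## 1 INTRODUCTION

An extractive answer is a start index together with an end index, and learning methods usually handle the two separately. Montreuil et al. (2024) carry this design over to query allocation. They train a start rejector and an end rejector to choose among several agents, and they give a consistency bound for the sum of the two endpoint costs. Their experiments report Exact Match (EM), which is not such a sum.

The difference matters when the model class is restricted, as it is for a small router. A pair of rejectors has good EM when its two members fail on the same queries, and separate training cannot see this. With $m$ parts, it can incur $m$ times the EM error of the best tuple in the class. Minimizing the EM error over the product class avoids this loss at little statistical cost. It is, however, a new optimization problem, and a guarantee for each endpoint does not say how to solve it.

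We determine how much of the joint problem can be solved with endpoint learners. There is exactly one obstruction: a tuple of decisions can be informative about the outcome although each decision alone is independent of it. Such laws define a finite-dimensional optimization problem that depends only on the loss. We prove that its value is the best possible guarantee, and we compute it for EM prediction and EM allocation. Our hard instances have deterministic labels, so assuming conditionally independent endpoints does not remove them.

## 2 RELATED WORK

**Learning-to-Defer.** Consistent surrogates for deferral were developed by Mozannar and Sontag (2020), Mao et al. (2023) and, recently, Montreuil et al. (2026). They concern one allocation decision per query. Montreuil et al. (2024) introduce one decision per endpoint. We grant the conclusion that this line of work aims for, namely that each decision can be learned to near-optimal risk within its class, and ask what follows for the whole answer.

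**Non-Decomposable Losses.** Dembczyński et al. (2012) compare the Hamming and subset 0–1 losses, which differ by at most a factor $m$. Ramaswamy and Agarwal (2016) and Zhang (2026) bound the number of outputs that a consistent convex surrogate needs when the class is unrestricted. Hanneke et al. (2024) ask how *sample* complexity behaves under products of classes. Our question is the computational counterpart.

**Reductions to Risk Minimization.** The closest upper bounds come from robust learning. Feige et al. (2015) minimize a maximum of errors using a risk-minimization oracle, and Ahmadi et al. (2024) obtain error $2\,\mathrm{OPT}+\varepsilon$ by a majority vote. That argument adapts to EM prediction and gives the factor $2$. For spans, this is no better than separate training. We know of no earlier optimal factor for products of classes.

**Relaxations and Separations.** Our surrogate is the convex closure of the loss (Lovász, 1983), and we minimize it by Frank–Wolfe boosting (Jaggi, 2013; Hazan and Singh, 2021). Nonlinear independent rounding goes back to Goemans and Williamson (1994). Vondrák (2013) and Ene et al. (2013) turn symmetry and relaxation gaps into oracle lower bounds for combinatorial optimization, and Theorem 2 is in that spirit. Lockable obfuscation and its use in separations are due to Goyal et al. (2017) and Wichs and Zirdelis (2017). We combine it with standard list decoding of concatenated codes.

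**Contributions.**

(i) For every finite loss, we identify the optimal guarantee obtainable from learners for its parts, and we give an algorithm that attains it (Theorem 1).

(ii) We prove matching lower bounds. One is unconditional and concerns oracle algorithms (Theorem 2). The other is cryptographic and concerns all efficient algorithms (Theorem 3).

(iii) We evaluate the guarantee in closed form for EM (Theorems 4 and 5), and we quantify the benefit of training several parts together (Theorem 6).

## 3 PRELIMINARIES

**Structured Decisions.** A decision is a tuple $a\in\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$, an outcome is an element $y\in\mathcal Y$, and the loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. These sets are finite. We write $\Delta(\cdot)$ for the probability simplex and extend $\ell$ linearly to distributions.

Examples $(X,Y)$ are drawn i.i.d. from $\mathcal D$. Part $i$ has a class $\mathcal R_i$ of maps $\mathcal X\to\mathcal A_i$, and the benchmark is
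$$\mathrm{OPT}=\inf_{r_1\in\mathcal R_1,\dots,r_m\in\mathcal R_m}\mathbb E\,\ell\big((r_1(X),\dots,r_m(X)),Y\big).$$
An algorithm may return any policy $\pi:\mathcal X\to\Delta(\mathcal A)$, inside or outside the class. Its risk is $\mathcal E(\pi)=\mathbb E\,\ell(\pi(X),Y)$.

**Exact Match.** Two losses are of particular interest. Spans are the case $m=2$.

- *Prediction.* Each $\mathcal A_i$ has $d\ge2$ symbols, $\mathcal Y=\mathcal A$, and $\ell(a,y)=\mathbf 1[a\ne y]$.
- *Allocation.* Each $\mathcal A_i$ is a pool of $K\ge2$ agents. The outcome $y=(B_1,\dots,B_m)$ records the set $B_i$ of agents that get part $i$ wrong. With fees $\beta_j\geq0$,
$$\ell(a,y)=\mathbf 1[a_i\in B_i\text{ for some }i]+\sum_i\beta_{a_i}.$$
Rescaling this loss to $[0,1]$ does not affect multiplicative factors.

The second loss is the true deferral loss of Montreuil et al. (2024, Definition 1) with unit error weights and with EM in place of the count of wrong endpoints.

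**Endpoint Learners.** Let $\mathcal S$ be a family of $s$ nonempty subsets of $[m]$, called *blocks*. They specify which parts can be trained together. Unless stated otherwise, the blocks are the $m$ singletons. Put $\mathcal A_S=\prod_{i\in S}\mathcal A_i$ and $\mathcal R_S=\prod_{i\in S}\mathcal R_i$.

A *$(\gamma,\delta)$-learner* for $S$ receives i.i.d. pairs $(X,C)$, where $X\sim\mathcal D_X$ and the cost vector $C\in[0,1]^{\mathcal A_S}$ has an arbitrary conditional law. With probability at least $1-\delta$, it returns $h:\mathcal X\to\Delta(\mathcal A_S)$ such that
$$\mathbb E\langle C,h(X)\rangle\le\inf_{r\in\mathcal R_S}\mathbb E\,C(r(X))+\gamma .$$

**Separate Training.** Minimizing each part's own cost gives risk at most $m\cdot\mathrm{OPT}$ for both EM losses, by a union bound. This is tight. Let each $\mathcal R_i$ contain two maps. One errs on a set of mass $\epsilon$ common to all parts, and the other errs on a slightly lighter set private to part $i$. Separate training chooses the private sets, so its EM error is nearly $m\epsilon$.

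## 4 OPTIMAL GUARANTEES FROM ENDPOINT LEARNERS

Throughout this section, $\ell$ and $\mathcal S$ are arbitrary and fixed.

### 4.1 Formulating the Obstruction

**Definition 1 (Hidden Law).** A law $\mu$ of $(A,Y)$ on $\mathcal A\times\mathcal Y$ is *hidden* if $A_S$ is independent of $Y$ for every $S\in\mathcal S$. Its *informed risk* and its *blind risk* are
$$o(\mu)=\mathbb E\,\ell(A,Y),\qquad b(\mu)=\min_{a\in\mathcal A}\mathbb E\,\ell(a,Y).$$
For $\lambda\ge0$, define
$$\kappa_\ell(\lambda)=\sup_{\mu\text{ hidden}}\big[b(\mu)-\lambda\,o(\mu)\big].$$
The associated *curve* and *factor* are
$$\Gamma_\ell(t)=\inf_{\lambda\ge0}\big[\lambda t+\kappa_\ell(\lambda)\big],\qquad \alpha_\ell=\inf\{\lambda\ge1:\kappa_\ell(\lambda)\le0\}.$$

For example, take two candidate starts and two candidate ends, and let $Y$ be uniform on the four spans. A fair coin decides whether $A$ gets both endpoints right or both wrong. Each endpoint of $A$ is then independent of $Y$. Yet $A$ has EM error $1/2$, while every fixed span has error at least $3/4$. Hence $\alpha_\ell\ge3/2$.

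### 4.2 Optimality of the Decision Rule

Let $\mathcal P\subseteq\prod_{S\in\mathcal S}\Delta(\mathcal A_S)$ be the polytope of block marginals of laws on $\mathcal A$. For singleton blocks, it is the whole product of simplices.

**Definition 2 (Coupling Surrogate).** For $z\in\mathcal P$, let
$$\Phi(z,y)=\min\{\ell(\nu,y):\nu\in\Delta(\mathcal A)\text{ has block marginals }z\}.$$

As the value of a linear program, $\Phi(\cdot,y)$ is convex and piecewise linear. Let $L\ge1$ bound its Euclidean Lipschitz constant on $\mathcal P$, for all $y$. The surrogate is optimistic, because its coupling may depend on $y$. The next lemma gives the exact price of choosing a decision without knowing $y$.

**Lemma 1 (Optimal Rule).** *For every $\lambda\ge0$ and $z\in\mathcal P$, there is $\rho_\lambda(z)\in\Delta(\mathcal A)$ with*
$$\ell(\rho_\lambda(z),y)\le\lambda\,\Phi(z,y)+\kappa_\ell(\lambda)\qquad\text{for all }y. \tag{1}$$
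*No constant smaller than $\kappa_\ell(\lambda)$ has this property for all $z$.*

All proofs are in the Appendix.

### 4.3 Minimizing the Surrogate

The gradient of a smoothed version of $\Phi$ splits into one cost vector per block. The learners can therefore be coordinated through their costs alone.

> **Algorithm 1: Training**
>
> **Input:** one learner per block and an accuracy $\varepsilon\in(0,1)$.
>
> **Initialization:** set $\eta=\varepsilon/L^2$ and $T=\lceil16sL^2/\varepsilon^2\rceil$. Let $z^0$ be a constant map into $\mathcal P$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw fresh examples. For each $(x,y)$, compute $w(x,y)=\arg\min_{w\in\mathcal P}\big[\Phi(w,y)+\|w-z^t(x)\|^2/(2\eta)\big]$.
> 2. For each block $S$, run its learner on the costs $C_S=\frac12\big(\mathbf 1+z^t_S(x)-w_S(x,y)\big)$, obtaining $h^t_S$.
> 3. Set $z^{t+1}=(t\,z^t+2h^t)/(t+2)$.
>
> **Return:** the map $\hat z$ that sends $x$ to the Euclidean projection of $z^T(x)$ onto $\mathcal P$.

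> **Algorithm 2: Inference**
>
> Given a query $x$, solve the linear system (1) at $z=\hat z(x)$. Draw the decision from $\hat\pi_\lambda(x)=\rho_\lambda(\hat z(x))$.

### 4.4 Theoretical Guarantees

**Theorem 1 (Upper Bound).** *Suppose each block has a $(\gamma,\delta)$-learner with $\gamma\le\varepsilon^2/(8sL^2)$. Algorithm 1 makes $sT$ calls. With probability at least $1-sT\delta$, simultaneously for all $\lambda\ge0$,*
$$\mathcal E(\hat\pi_\lambda)\le\lambda(\mathrm{OPT}+\varepsilon)+\kappa_\ell(\lambda).$$
*For singleton blocks, one may take $L^2=\sum_i|\mathcal A_i|$.*

The infimum of the right-hand side over $\lambda$ is $\Gamma_\ell(\mathrm{OPT}+\varepsilon)$. The number of calls does not depend on the classes, and every call uses the same input marginal $\mathcal D_X$.

**Oracle Algorithms.** Stronger learners do not help. An *exact oracle* for $S$ takes any real cost table on $\mathcal X\times\mathcal A_S$ and returns the full table of a member of $\mathcal R_S$ with least total cost.

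**Theorem 2 (Oracle Lower Bound).** *Let $\mu$ be hidden, $\varepsilon>0$ and $N\ge2$. Consider a randomized algorithm with unlimited computation that uses at most $n_0$ examples. Suppose it accesses the classes only through at most $T$ exact oracle calls, including calls made to answer the test query. Then there are a finite domain, classes of size at most $N$, and a distribution with deterministic outcomes such that*
$$\mathrm{OPT}\le o(\mu)+\varepsilon,\qquad \mathbb E\,\mathcal E(\hat\pi)\ge b(\mu)-\varepsilon-\frac{smT}{N}.$$

Here $n_0$ can be any finite number. In contrast, joint risk minimization needs only $O(m\log N/\varepsilon^2)$ examples.

**Unrestricted Algorithms.** An algorithm might inspect the classes or the code of their learners. The next result covers this case. It assumes lockable obfuscation and pseudorandom permutations. Both exist under the Learning with Errors (LWE) assumption with subexponential modulus-to-noise ratio.

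**Theorem 3 (Computational Lower Bound).** *Under this assumption, let $\mu$ be a hidden law with rational probabilities. There are classes $\mathcal R_{i,n}$ and families $\mathcal M_n$ of input marginals, indexed by large even $n$, with the following properties.*

*(a) Members of the classes have $\mathrm{poly}(n)$-bit descriptions and can be evaluated in time $\mathrm{poly}(n)$.*

*(b) Each block has one $\mathrm{poly}(n)$-time algorithm that is a $(1/n,2^{-n})$-learner for every marginal in $\mathcal M_n$.*

*(c) For every algorithm with polynomial training and inference time, some distribution with marginal in $\mathcal M_n$ and deterministic outcomes satisfies*
$$\mathrm{OPT}\le o(\mu)+n^{-\omega(1)},\qquad\mathbb E\,\mathcal E(\hat\pi)\ge b(\mu)-n^{-\omega(1)}.$$

**Corollary 1 (Exact Characterization).** *Oracle algorithms that use $\mathrm{poly}(\log N,1/\varepsilon)$ calls and examples can guarantee expected risk at most $\lambda\,\mathrm{OPT}+\kappa+\varepsilon$, for all $\varepsilon>0$ and all classes of size at most $N$, if and only if $\kappa\ge\kappa_\ell(\lambda)$. Under LWE, the same condition determines what polynomial-time algorithms can guarantee for all classes with learners as in Theorem 3(b).*

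## 5 EVALUATION

We now evaluate the optimal guarantee for Exact Match. The results of this section are analytical.

### 5.1 Prediction

**Theorem 4 (Exact Match Prediction).** *Let $e(t)$ interpolate $t^m$ linearly between the nodes $1/d,\dots,1/3,1/2,1$, and let $e(t)=d^{-m}$ for $t\le1/d$. For the prediction loss with singleton blocks,*
$$\Gamma_\ell(1-t)=1-e(t)\quad(0\le t\le1),\qquad\alpha_\ell=2-2^{1-m}.$$

Thus, if the best pair of endpoint models has EM accuracy $t$, the attainable accuracy is an interpolation of $t^2$. Separate training guarantees only $2t-1$. Requiring start $\le$ end preserves the upper bound. It also preserves tightness at the node $1/k$ when the context has at least $2k$ tokens, so the factor for spans is $3/2$.

### 5.2 Allocation

**Theorem 5 (Exact Match Allocation).** *Consider the allocation loss with singleton blocks.*

*(a) For all fees, $\alpha_\ell\le K\big(1-(1-1/K)^m\big)$, with equality when the fees are zero.*

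*(b) For zero fees, $\Gamma_\ell(1-t)\le1-t^m$ on $[0,1]$, with equality when $t$ is a multiple of $1/K$.*

*(c) Suppose the agents are nested: they are ordered so that every possible $B_i$ is an initial segment. Then $\alpha_\ell=1$ for all fees.*

Part (c) covers pools in which a stronger agent never fails where a weaker one succeeds. For such pools, endpoint learners suffice to match the best pair of rejectors.

| Problem | Separate training | Optimal factor |
|---|---|---|
| Span prediction | $2$ | $3/2$ |
| Span allocation, three agents, worst-case fees | $2$ | $5/3$ |
| Span allocation, $K$ agents, worst-case fees | $2$ | $2-1/K$ |
| Prediction, $m$ parts | $m$ | $2-2^{1-m}$ |
| Allocation, $m$ parts, nested agents | $m$ | $1$ |

The proofs give explicit formulas for $\Phi$ and for rules that attain these factors. Neither training nor inference has to enumerate $\mathcal A$.

### 5.3 Training Several Parts Together

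For long outputs, one may be able to train any $k$ parts jointly. This affects the two problems very differently.

**Theorem 6 (Blocks of Size $k$).** *Let $\mathcal S$ consist of all $k$-element subsets of $[m]$.*

*(a) For prediction, there is an absolute constant $C$ such that*
$$1+\frac1{8k^2+1}\ \le\ \sup_{m\ge k,\ d\ge2}\alpha_\ell\ \le\ 1+\frac C{k^2}.$$

*(b) For allocation with zero fees,*
$$\frac{K-1}{2\ln(ek)}\ \le\ \frac1{1-(ek)^{-2/(K-1)}}\ \le\ \sup_{m\ge k}\alpha_\ell\ \le\ K .$$

For prediction, blocks of size $\Theta(1/\sqrt\varepsilon)$ are therefore necessary and sufficient for a factor $1+\varepsilon$ at all output lengths. For allocation, even a constant factor needs blocks of size exponential in the number of agents.

## 6 CONCLUSION

We determined which guarantees for a structured loss follow from the ability to learn its parts. The answer is given by hidden laws, it is attained by boosting and rounding, and it cannot be improved efficiently in general.

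Several limits remain. The lower bounds are worst-case, and particular architectures may permit better joint training. Theorem 3 supplies learners for a specific family of input marginals, which is all that Theorem 1 uses. For distribution-free learners, we prove optimality only in the oracle model. For larger blocks, we do not bound the dependence of $L$ or the running time on $m$. Finally, Theorem 6(b) leaves a logarithmic gap, and we have no closed form for $\Gamma_\ell$ under token F1.

## A APPENDIX

### A.1 Proof of Lemma 1

By the minimax theorem,
$$\min_{\rho\in\Delta(\mathcal A)}\max_y\big[\ell(\rho,y)-\lambda\Phi(z,y)\big]=\max_{p\in\Delta(\mathcal Y)}\Big[\min_a\ell(a,p)-\lambda\,\mathbb E_{Y\sim p}\Phi(z,Y)\Big].$$
Given $p$, draw $Y\sim p$ and then draw $A$ from a coupling that attains $\Phi(z,Y)$. The conditional law of $A_S$ is $z_S$ for every value of $Y$, so the resulting law $\mu$ is hidden. The bracket on the right equals $b(\mu)-\lambda o(\mu)\le\kappa_\ell(\lambda)$. This proves (1).

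Conversely, suppose that (1) can be satisfied for every $z$ with a constant $\kappa$. Let $\mu$ be hidden, with block marginals $z$. The conditional law of $A$ given $Y=y$ is feasible in Definition 2, so $\mathbb E\,\Phi(z,Y)\le o(\mu)$. The rule $\rho$ for this $z$ then gives $b(\mu)\le\mathbb E\,\ell(\rho,Y)\le\lambda o(\mu)+\kappa$. Hence $\kappa_\ell(\lambda)\le\kappa$. ∎

### A.2 Proof of Theorem 1

Let
$$\Phi_\eta(z,y)=\min_{w\in\mathcal P}\Big[\Phi(w,y)+\frac{\|w-z\|^2}{2\eta}\Big].$$
This Moreau envelope is convex on the ambient Euclidean space. Its gradient is $(z-w)/\eta$, where $w$ is the minimizer, and this gradient is $(1/\eta)$-Lipschitz. On $\mathcal P$ we have $\Phi_\eta\le\Phi$.

If $\bar z$ is the projection of $z$ onto $\mathcal P$, then $\|w-z\|\ge\|w-\bar z\|$ for all $w\in\mathcal P$. Therefore
$$\Phi_\eta(z,y)\ge\Phi(\bar z,y)+\min_{u\ge0}\Big(\frac{u^2}{2\eta}-Lu\Big)=\Phi(\bar z,y)-\frac\varepsilon2. \tag{2}$$

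Put $F(z)=\mathbb E\,\Phi_\eta(z(X),Y)$. Conditionally on earlier rounds, each learner receives i.i.d. examples with marginal $\mathcal D_X$ and costs in $[0,1]$. All calls thus succeed with probability at least $1-sT\delta$. Assume that they do.

Identify a tuple $r\in\prod_i\mathcal R_i$ with the block marginals of the point mass at $r(x)$. Then $F(r)\le\mathcal E(r)$. The $S$-component of the gradient at $z^t(x)$ is $(2C_S-\mathbf 1)/\eta$. The learners' guarantees and convexity give
$$\mathbb E\big\langle\nabla\Phi_\eta(z^t(X),Y),\,h^t(X)-z^t(X)\big\rangle\le\mathrm{OPT}-F(z^t)+\frac{2s\gamma}\eta .$$

Let $D_t=F(z^t)-\mathrm{OPT}-2s\gamma/\eta$. Since $\|h^t(x)-z^t(x)\|^2\le2s$, smoothness yields
$$D_{t+1}\le\frac t{t+2}D_t+\frac{4s}{\eta(t+2)^2}.$$
By induction, $D_t\le4s/(\eta(t+2))$ for $t\ge1$. Our parameters make $D_T$ and $2s\gamma/\eta$ each at most $\varepsilon/4$. Together with (2), this gives $\mathbb E\,\Phi(\hat z(X),Y)\le\mathrm{OPT}+\varepsilon$. Taking expectations in (1) proves the risk bound.

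For singleton blocks, take an optimal coupling for $z$ and change each coordinate by a maximal coupling of $z_i$ with $z_i'$. The tuple changes with probability at most $\frac12\|z-z'\|_1$. Hence
$$|\Phi(z,y)-\Phi(z',y)|\le\tfrac12\|z-z'\|_1\le\Big(\sum_i|\mathcal A_i|\Big)^{1/2}\|z-z'\|.\qquad∎$$

### A.3 Proof of Theorem 2

**The instance.** Let $X$ be uniform on $[M]$, for a large $M$. Draw $(A^*(x),Y(x))\sim\mu$ independently for each $x$. Independently, draw $N-1$ *decoys*. Each is a map $[M]\to\mathcal A$ whose values are i.i.d. with the law of $A$. Insert $A^*$ into the list of decoys at a uniform position $J\in[N]$.

The class $\mathcal R_i$ consists of the $i$-th coordinates of these $N$ maps. A member of $\mathcal R_S$ is described by a vector of $|S|$ list positions. The *real oracle* returns the member described by the lexicographically first minimizing vector. A query is a *hit* if this vector contains $J$.

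**Hits are rare.** The *ideal oracle* minimizes over vectors that avoid $J$, with the same tie-breaking. It agrees with the real oracle on every query that is not a hit. Run the algorithm with the ideal oracles, including its answer to a random test query. Let $H_S$ be the event that some query to block $S$ in this run is a hit.

The event $H_S$ depends on $A^*$ only through the table $A^*_S$. Because $\mu$ is hidden, this table is independent of the outcome table and of all the other randomness. So $\Pr(H_S)$ is unchanged if we replace $A^*$ by a fresh decoy.

After this replacement, the list is i.i.d. and independent of the outcomes. The position $J$ is then independent of the list and of the run with the real oracles. That run selects at most $mT$ positions, so it contains a hit with probability at most $mT/N$. The real and ideal runs coincide up to the first hit, so $H_S$ implies that the real run contains a hit. Thus $\Pr(H_S)\le mT/N$.

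By a union bound over blocks, the real and ideal runs in the original experiment differ with probability at most $smT/N$.

**The risk.** The test input is absent from the training set except with probability $n_0/M$. When it is absent, its outcome is independent of the decision made in the ideal run. The expected loss of the real run is therefore at least $b(\mu)-n_0/M-smT/N$.

By Hoeffding's inequality, $A^*$ has risk at most $o(\mu)+\varepsilon$ except with probability $e^{-2\varepsilon^2M}$. Choose $M$ so that $n_0/M+e^{-2\varepsilon^2M}<\min(\varepsilon,1)$. Since losses lie in $[0,1]$, some realization of the instance satisfies both claims. ∎

### A.4 Proof of Theorem 3

**Tools.** We use the following results.

*Lockable obfuscation* (Goyal et al., 2017; Wichs and Zirdelis, 2017; with perfect correctness, Goyal et al., 2020). A polynomial-time algorithm takes a circuit $\mathsf C$ with $n$ output bits, a message $\theta$, a lock $u\in\{0,1\}^n$ and coins $\omega$. It produces a program $P=\mathsf{Obf}(\mathsf C,\theta,u;\omega)$. For all coins and inputs $v$, we have $P(v)=\theta$ if $\mathsf C(v)=u$, and $P(v)=\bot$ otherwise. If $u$ is uniform and independent of $(\mathsf C,\theta)$, then $P$ is computationally indistinguishable from a string simulated from the size parameters alone. This holds even for a distinguisher that knows $(\mathsf C,\theta)$.

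*List decoding* (Guruswami and Sudan, 1999). Given $M$ distinct points of $\mathbb F\times\mathbb F$, one can list all polynomials of degree less than $n$ that pass through more than $\sqrt{nM}$ of them, in time $\mathrm{poly}(n,M,|\mathbb F|)$.

**The classes.** Restrict $\mathcal Y$ to the support of the law $p$ of $Y$. By rationality, there are a constant $q\ge2$ and a map $G:\mathcal Y\times\mathbb Z_q\to\mathcal A$ such that $G(y,V)$ has law $\mu(\cdot\mid y)$ when $V$ is uniform.

Put $\gamma=1/(2n)$. Let $Q$ be the least power of two above $64nq/\gamma^4$, and let $\mathbb F$ be the field of order $Q$. Identify its elements with the vectors in $\{0,1\}^{\log_2Q}\subseteq\mathbb Z_q^{\log_2Q}$. For $u\in\{0,1\}^n$, let $f_u$ be the polynomial over $\mathbb F$ whose $n$ coefficients are the bits of $u$.

An input is a pair $x=(P,w)$. The *header* $P$ is a string of the length of an obfuscated program, and
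$$w=(t,\xi,\zeta,e)\in\mathbb F\times\mathbb Z_q^{\log_2Q}\times\mathbb Z_q\times\{0,1\}^n .$$
A marginal belongs to $\mathcal M_n$ if its header is fixed and $w$ is uniform.

Partition $\{0,1\}^n$ into intervals, one for each $y$, with relative sizes within $2^{-n}$ of $p(y)$. Let $Y_\theta(e)$ label the interval containing the image of $e$ under a pseudorandom permutation with key $\theta$. Define
$$A^{\theta,u}(w)=G\big(Y_\theta(e),\ \langle\xi,f_u(t)\rangle+\zeta\big).$$
A member of $\mathcal R_{i,n}$ is indexed by $(\theta,u,\omega)$. It outputs $A_i^{\theta,u}(w)$ if $P=\mathsf{Obf}(\mathsf C_\theta,\theta,u;\omega)$, and a fixed default action otherwise. The polynomial-size circuit $\mathsf C_\theta$ is defined next. Property (a) follows.

**The circuit.** For a block $S$ and a subset $S'\subseteq S$, let $G'(y,v)\in\mathcal A_S$ agree with $G(y,v)$ on $S'$ and take default actions elsewhere. Since $\mu$ is hidden, the law $z'$ of $G'(y,V)$ does not depend on $y$. For an example $(w,C)$, put
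$$g(w,C,v)=\langle C,z'\rangle-C\big(G'(Y_\theta(e),v)\big).$$
Then $|g|\le1$ and $\sum_vg(w,C,v)=0$. For $t,\sigma\in\mathbb F$, define
$$H(t,\sigma)=\mathbb E\big[g(w,C,\langle\xi,\sigma\rangle+\zeta)\mid t\big].$$

The circuit has two modes. In the first, it copies $n$ input bits to its output. In the second, it receives $S$, $S'$, a sample of $(w,C)$ with $n$-bit costs, and an index $j$. It then does the following.

1. It estimates every $H(t,\sigma)$ from the sample.
2. It keeps the pairs $(t,\sigma)$ whose estimate is at least $3\gamma/8$.
3. It list-decodes these pairs and outputs the coefficients of the $j$-th listed polynomial with coefficients in $\{0,1\}$, or zero if there is none.

By Hoeffding's inequality, a fixed $\mathrm{poly}(n)$ sample size makes all estimates accurate to $\gamma/8$, except with probability $2^{-2n}$. We pad the circuit so that its size parameters do not depend on $\theta$.

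Call a header *valid* if it equals $\mathsf{Obf}(\mathsf C_\theta,\theta,u;\omega)$ for some $(\theta,u,\omega)$. By perfect correctness and the first mode, a valid header determines $(\theta,u)$.

**Proof of (b).** The learner rounds costs to $n$ bits, which changes each risk by at most $2^{-n}$. We analyze the rounded costs.

Its candidates include all constant maps. It also evaluates the header on its sample, for every $S'\subseteq S$ and every $j$. Whenever this returns a key $\theta'$, it runs $\mathsf C_{\theta'}$ on the same input to get $u'$. It then adds the candidate that follows $A^{\theta',u'}$ on $S'$ and takes default actions elsewhere. Finally, it uses fresh data to choose a candidate within $1/(4n)$ of the best, with failure probability $2^{-2n}$.

It suffices to show that some candidate is within $\gamma$ of the best member of $\mathcal R_S$. If the header is invalid, all members are constant on the support, and we are done. Otherwise, the best member follows $A^{\theta,u}$ on some $S'$ and takes default actions elsewhere. Suppose it beats every constant by more than $\gamma$. It then beats the mixture $z'$ of constants by as much, so
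$$\mathbb E_t\,H(t,f_u(t))\ge\gamma .$$
Since $H\le1$, at least $\gamma Q/2$ values of $t$ satisfy $H(t,f_u(t))\ge\gamma/2$. The circuit keeps all the corresponding pairs.

To bound the total number of kept pairs, fix $t$. Use the inner product $\mathbb E[\sum_v\phi\psi\mid t]$ on functions of $(w,C,v)$, and set
$$\phi_\sigma=\mathbf 1[v=\langle\xi,\sigma\rangle+\zeta]-1/q.$$
For $\sigma\ne\sigma'$, the vector $\sigma-\sigma'$ has an entry $\pm1$ in $\mathbb Z_q$, so $\langle\xi,\sigma-\sigma'\rangle$ is uniform. The functions $\phi_\sigma$ are therefore orthogonal, with norms at most one. Moreover, $\langle g,\phi_\sigma\rangle=H(t,\sigma)$ and $\|g\|^2\le q$. Bessel's inequality gives
$$\sum_\sigma H(t,\sigma)^2\le q .$$

Every kept pair has $H\ge\gamma/4$, so their number is $M\le16qQ/\gamma^2$. Our choice of $Q$ gives $\sqrt{nM}<\gamma Q/2$. Thus $f_u$ is listed, the header releases $\theta$, and the best member becomes a candidate.

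For large $n$, the excess risk is at most $\gamma+1/(4n)+2^{1-n}\le1/n$, and the failure probability is at most $2^{-n}$.

**Proof of (c).** Draw $(\theta,u,\omega)$ uniformly, use its header, and let the outcome be $Y_\theta(e)$. The symbol $\langle\xi,f_u(t)\rangle+\zeta$ is uniform and independent of $e$. For every choice of $(\theta,u,\omega)$, the tuple $A^{\theta,u}$ therefore has risk at most $o(\mu)+|\mathcal Y|2^{-n}$.

Now run an efficient algorithm and measure its loss on one test example. Apart from the header, this whole experiment can be generated from $\theta$, without $u$. Replacing the header by a simulated one thus changes the expected loss negligibly.

After this replacement, $\theta$ is used only to evaluate the permutation. We can replace it by a uniformly random permutation, again with negligible change. Given the algorithm's view, the test outcome then has a law negligibly close to $p$, except with negligible probability. The expected loss is at least $b(\mu)-n^{-\omega(1)}$. Some fixed $(\theta,u,\omega)$ attains at least this average. ∎

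### A.5 Proof of Corollary 1

Sufficiency follows from Theorem 1 with small enough $\varepsilon$ and $\delta$. An exact oracle gives a learner by empirical risk minimization.

For necessity, suppose $\kappa<\kappa_\ell(\lambda)$. Some hidden law satisfies $b(\mu)>\lambda o(\mu)+\kappa$. Theorem 2, with small $\varepsilon$ and then large $N$, contradicts the guarantee.

To apply Theorem 3, we need $\mu$ to be rational. Fix the support of $Y$. The families of conditional laws with common block marginals form a polytope defined by integer constraints, so its rational points are dense. The law of $Y$ can be perturbed freely on its support. Since $o$ and $b$ are continuous, a rational hidden law satisfies the same strict inequality. ∎

### A.6 Proof of Theorem 4

An intersection of events has probability at most the smallest of their probabilities, and nested events attain this bound. Hence $\Phi(z,y)=1-\min_iz_i(y_i)$.

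**Upper bound.** Fix $1\le k<d$. Let $\Lambda$ be the affine function that agrees with $t^m$ at $1/(k+1)$ and $1/k$. Put $\varphi(t)=\max(\Lambda(t),0)^{1/m}$. By convexity of $t^m$, we have $\varphi(1/j)\le1/j$ for every integer $j\ge1$. Also, $\varphi$ is increasing and concave on the set where it is positive.

Suppose exactly $j\geq1$ symbols $v$ have $\varphi(z_i(v))>0$. Jensen's inequality gives
$$\sum_v\varphi(z_i(v))\le j\,\varphi(1/j)\le1 .$$
The sum is also at most one if there are no such symbols. So there is a distribution $g_i$ with $g_i(v)\ge\varphi(z_i(v))$ for all $v$. Draw the parts independently from the $g_i$. The probability of matching $y$ is at least
$$\prod_i\varphi(z_i(y_i))\ge\Lambda\big(\min_iz_i(y_i)\big)=\Lambda(1-\Phi(z,y)).$$

Lemma 1 gives $\Gamma_\ell(1-t)\le1-\Lambda(t)$. Uniform guessing gives $\Gamma_\ell\le1-d^{-m}$. The function $e$ is the maximum of these affine functions $\Lambda$ and the constant $d^{-m}$, so $\Gamma_\ell(1-t)\le1-e(t)$. For $k=1$, the rule has loss at most $(2-2^{1-m})\Phi$, which bounds $\alpha_\ell$.

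**Lower bound.** For $k\le d$, let $Y$ be uniform on $\mathbb Z_k^m$. Put $A_i=Y_i+V$, with one independent uniform $V\in\mathbb Z_k$. This law is hidden, with $o=1-1/k$ and $b=1-k^{-m}$. It gives equality at each node.

Since $\Gamma_\ell$ is concave and nondecreasing, equality holds on all of $[0,1]$. The case $k=2$ gives $\alpha_\ell\ge2-2^{1-m}$. For spans, place the $k$ candidate starts before the $k$ candidate ends. ∎

### A.7 Proof of Theorem 5

As in A.6,
$$\Phi(z,y)=\max_iz_i(B_i)+\sum_{i,j}\beta_jz_i(j).$$

**Upper bound in (a).** Let $\alpha=K(1-(1-1/K)^m)$, so that $1\le\alpha\le K$. On $[0,1/\alpha]$, define
$$h(t)=1-(1-\alpha t)^{1/m}.$$
This function is increasing and convex, with $h(0)=0$, $h(1/K)=1/K$ and $h(1/\alpha)=1$. It is therefore superadditive, and $h(t)\le\alpha t$.

If some agent has $z_i(j)\ge1/\alpha$, let $g_i$ be the point mass at one such agent. Otherwise, Jensen's inequality gives $\sum_jh(z_i(j))\ge Kh(1/K)=1$. In that case, let $g_i(j)$ be proportional to $h(z_i(j))$, so that $g_i(j)\le h(z_i(j))$. In both cases,
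$$g_i(j)\le\alpha z_i(j)\ \text{ for all }j,\qquad g_i(B)\le h(z_i(B))\ \text{ whenever }z_i(B)<1/\alpha .$$

Draw the agents independently from the $g_i$. The first inequality bounds the expected fees by $\alpha$ times the fees in $\Phi$. Let $t=\max_iz_i(B_i)$. If $t\ge1/\alpha$, the EM error is trivially at most $\alpha t$. Otherwise, it is at most $1-(1-h(t))^m=\alpha t$. The loss is thus at most $\alpha\Phi$, and Lemma 1 gives $\alpha_\ell\le\alpha$.

**Upper bound in (b).** Drawing independently from the $z_i$ gives loss at most $1-(1-\Phi)^m$. This function of $\Phi$ is increasing and concave. Apply Lemma 1 to each of its tangent lines.

**Lower bounds.** Let $W$ be uniform on $\mathbb Z_K^m$, and let $V$ be independent and uniform on $\mathbb Z_K$. Fix $0\le j\le K$, and set
$$B_i=W_i+\{0,\dots,j-1\},\qquad A_i=W_i+V.$$
Each $A_i$ is independent of $W$, so the law is hidden. It has $o=j/K$ and $b=1-(1-j/K)^m$. This proves equality in (b), and $j=1$ proves equality in (a).

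**Proof of (c).** Draw one uniform $U\in(0,1)$, and let $a_i$ be the $U$-quantile of $z_i$ for every $i$. The marginals, and hence the expected fees, are preserved. Since $B_i$ is an initial segment, part $i$ is wrong exactly when $U\le z_i(B_i)$. The expected loss therefore equals $\Phi(z,y)$. ∎

### A.8 Proof of Theorem 6

**Upper bound in (a).** We use two facts about quantum query algorithms, only to construct polynomials.

- There is a constant $c_0$ such that, for any set of $t\ge2$ bit strings, some algorithm identifies each member with probability at least $2/3$ using at most $c_0\sqrt t$ queries (Ambainis et al., 2004; Kothari, 2014). The length of the strings is irrelevant, since $t-1$ positions suffice to distinguish them.
- The output probabilities of a $j$-query algorithm are polynomials of degree at most $2j$ in the input bits (Beals et al., 2001).

Let $\mu$ be hidden, let $p$ be the law of $Y$, and put $\tau(y)=\Pr(A=y\mid Y=y)$. We claim that, for an absolute constant $C_1$ and $\vartheta=C_1/k^2$, every nonempty $U\subseteq\operatorname{supp}p$ satisfies
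$$\sum_{y\in U}\tau(y)\le1+\vartheta(|U|-1). \tag{3}$$

Let $t=|U|$ and $t_0=\lfloor(k/(36c_0))^2\rfloor$. The case $t=1$ is trivial. We may assume $t_0\ge2$, since otherwise a large $C_1$ makes $\vartheta\ge1$.

Suppose first that $2\le t\le t_0$. Encode $a\in\mathcal A$ by the bits $\mathbf 1[a_i=v]$. Repeat the identification algorithm for $U$ a total of $R=\lfloor k/(2c_0\sqrt t)\rfloor\ge18$ times, and take the plurality answer. By Hoeffding's inequality, its error on members of $U$ is at most
$$\delta=e^{-R/18}\le\min\{1/2,\ (18/R)^2\}\le(72c_0)^2\,t/k^2 .$$

Let $P_y(a)$ be the probability of the answer $y$ on input $a$. Then $P_y(y)\ge1-\delta$. For every $a\in\mathcal A$, including those outside $U$, we have $P_y(a)\ge0$ and $\sum_{y\in U}P_y(a)\le1$. Each monomial of $P_y$ involves at most $k$ parts, so $\mathbb E[P_y(A)\mid Y=y]=\mathbb E\,P_y(A)$. It follows that
$$(1-\delta)\sum_{y\in U}\tau(y)\le\sum_{y\in U}\mathbb E\,P_y(A)\le1 .$$
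Hence $\sum_{y\in U}\tau(y)\le1+2\delta$, which implies (3).

If $t>t_0$, average the bound $1+2\delta\le2$ over the subsets of $U$ of size $t_0$. This gives $\sum_{y\in U}\tau(y)\le2t/t_0=O(t/k^2)$, and (3) follows again.

Now let $p^*=\max_yp(y)$, so that $b=1-p^*$. Apply (3) to $\{y:p(y)>u\}$ and integrate over $0\le u<p^*$:
$$1-o=\sum_yp(y)\tau(y)\le p^*+\vartheta(1-p^*).$$
Thus $o\ge(1-\vartheta)b$. If $\vartheta\le1/2$, then $\alpha_\ell\le1+2\vartheta$. Otherwise, the same bound follows from Theorem 4, because $\mu$ is also hidden for singleton blocks.

**Lower bound in (a).** Take $d=2$ and $m=4k^2+1$. Let $W\subseteq\{0,1\}^m$ be the set of strings of weight one. Maximize $\nu_0(\{0\})+\nu_1(W)$ over pairs of laws with identical $k$-wise marginals. By linear programming duality, the maximum equals
$$\min_{\deg P\le k}\Big\{\max_a\big(\mathbf 1[a=0]-P(a)\big)+\max_a\big(\mathbf 1[a\in W]+P(a)\big)\Big\}.$$

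Suppose this is at most $3/2$. Shift an optimal $P$ so that the first maximum is zero. Then $0\le P\le3/2$, $P(0)\ge1$, and $P\le1/2$ on $W$. Symmetrization gives a univariate polynomial of degree at most $k$ with values in $[0,3/2]$ on $\{0,\dots,m\}$. Its derivative has magnitude at least $1/2$ somewhere in $[0,1]$.

A polynomial whose values on $\{0,\dots,m\}$ lie in an interval of length $B$, and whose derivative reaches magnitude $c$ on $[0,m]$, has degree at least $\sqrt{cm/(c+B)}$ (Nisan and Szegedy, 1994). Here this is $\sqrt m/2>k$, a contradiction.

So some feasible pair has value above $3/2$. Let $Y$ be uniform on $\{0\}\cup W$. Draw $A\sim\nu_0$ if $Y=0$, and $A\sim\nu_1$ otherwise. This law is hidden, with
$$b=\frac m{m+1},\qquad o<\frac{m-1/2}{m+1}.$$
Therefore $\alpha_\ell\ge m/(m-\frac12)=1+1/(8k^2+1)$.

**Proof of (b).** The upper bound follows from Theorem 5(a), since a law hidden for blocks of size $k$ is hidden for singletons. The leftmost inequality is $1-e^{-x}\le x$. We prove the middle inequality in three steps.

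*Step 1: a moment-matching law.* Put $c=1/(K-1)$ and $n=\lceil k/2\rceil$. If $U$ is uniform on $[0,1]$, then $Z=U^{K-1}$ has density $cx^{c-1}$. Gauss–Radau quadrature (Gautschi, 2004) gives a probability law $\chi$, supported on $0$ and $n$ points of $(0,1)$, with the same first $2n$ moments as $Z$.

Let $P$ be the degree-$n$ polynomial that vanishes at those $n$ points and has $P(0)=1$. Then $\chi(\{0\})=\mathbb E\,P(Z)^2$.

For distinct exponents above $-1/2$, the squared $L^2[0,1]$ distance from $x^{e_0}$ to the span of $x^{e_1},\dots,x^{e_n}$ is
$$\frac1{2e_0+1}\prod_{j=1}^n\Big(\frac{e_j-e_0}{e_j+e_0+1}\Big)^2$$
(Borwein and Erdélyi, 1995). Taking $e_j=j+(c-1)/2$ yields
$$\chi(\{0\})\ge\prod_{j=1}^n\Big(\frac j{j+c}\Big)^2\ge\exp\Big(-2c\sum_{j=1}^n\frac1j\Big)\ge(ek)^{-2c}.$$

*Step 2: the allocation problem.* For every $\varepsilon>0$, there is a $K$-uniform hypergraph with no Berge cycle of length at most $k$ in which each independent set contains at most an $\varepsilon$ fraction of the vertices (Erdős and Hajnal, 1966). By taking disjoint copies, we may assume it has at least $k$ edges.

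The parts are the edges. At each edge, identify the $K$ agents with its $K$ vertices. The outcome is specified by a uniform vertex $y$: the agent $y$ is wrong at every edge that contains it, and all other agents are right. The vertices that a fixed allocation never chooses form an independent set. Hence $b\ge1-\varepsilon$.

Given $y$, assign independent weights $U_v\in[0,1]$ to the vertices. They are uniform for $v\neq y$, and $U_y^{K-1}\sim\chi$. Let $A$ choose the heaviest vertex of each edge. Ties have probability zero. When $U_y=0$, the vertex $y$ is never chosen, so $o\le1-(ek)^{-2c}$.

*Step 3: the law is hidden.* Fix $k$ edges and prescribe a choice at each. These edges form a hyperforest. We show that, given $U_y=u$, the probability of the prescribed choices is a polynomial of degree at most $k$ in $u^{K-1}$.

Components that do not contain $y$ contribute constant factors. Root the component of $y$ at $y$. For a vertex $v$, let $M_v(u)$ be the probability of the prescribed choices on all edges below $v$, given $U_v=u$. We claim that $M_v$ is a polynomial in $u^{K-1}$ of degree at most the number of those edges. At a leaf, $M_v=1$.

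For the inductive step, consider an edge immediately below $v$, with children $v_1,\dots,v_{K-1}$. Put $I_j(u)=\int_0^uM_{v_j}(x)\,dx$. By induction, $I_j(u)$ is $u$ times a polynomial in $u^{K-1}$ of degree at most that of $M_{v_j}$. This edge and its descendants contribute the factor
$$\prod_{j}I_j(u)\quad\text{if the edge must choose }v,$$
or the factor
$$\int_u^1M_{v_j}(x)\prod_{j'\ne j}I_{j'}(x)\,dx\quad\text{if it must choose }v_j .$$
The last integrand is $x^{K-2}$ times a polynomial in $x^{K-1}$. Both factors are thus polynomials in $u^{K-1}$, of degree at most one plus the sum of the children's degrees. Multiplying over the edges immediately below $v$ proves the claim.

Because $\chi$ matches the first $k$ moments of $Z$, the choices at any $k$ edges have the same law as when all weights are uniform. That law does not depend on $y$, so the joint law is hidden. Therefore
$$\sup_m\alpha_\ell\ge\frac{1-\varepsilon}{1-(ek)^{-2/(K-1)}},$$
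and letting $\varepsilon\to0$ completes the proof. ∎
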